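# The Complexity of Union-Bound Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Failure automata and the union bound logic aHL prove accuracy guarantees from non-probabilistic assertions and an additive failure budget. We study the best bound they can prove for a Boolean program, analyzed as written. Provability by failure automata is PSPACE-complete for straight-line programs and NEXP-complete for programs with one counted loop. The corresponding questions about the exact failure probability lie in PP and PSPACE. For every fixed ε ∈ (0,1), hardness holds even for distinguishing programs of size n with a provable bound of $2^{-n^{1-\varepsilon}}$ from programs with no provable bound below 1. For aHL, the same two gap problems are PSPACE-hard and EXP-hard. Finally, optimal failure automata always have polynomial-size circuit labels if and only if PSPACE ⊆ P/poly (straight-line programs) or NEXP ⊆ P/poly (one loop).

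## 1 Introduction

An accuracy guarantee says that a randomized program meets its postcondition except with probability β. A common way to prove one is to rule out a bad event at each random step and add up the probabilities of these events. Barthe et al. [2016] made this argument into the program logic aHL. Smith, Hsu, and Albarghouthi [2019] automated it using *failure automata*, whose nodes carry an ordinary assertion and a bound on the failure probability accumulated so far.

Their method is incomplete in two ways. The union bound can overestimate the true probability, and the search for axioms and interpolants can miss a proof that exists. They accept the first loss in exchange for automation, and later work has reduced it by moving to richer proof systems. The second loss looks as if better synthesis could remove it. One might hope for a verifier that finds the best union-bound proof, or at least some useful proof whenever an excellent one exists, at less cost than exact probabilistic reasoning.

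We show that no such verifier exists unless standard complexity classes collapse. For Boolean programs, the situation is as follows. The middle column is standard, and the right column is new.

| Programs | Is the failure probability ≤ β? | Do failure automata prove β? |
|---|---|---|
| Explicit state space and trace | in P | NP-complete |
| Loop-free | in PP | PSPACE-complete |
| One counted loop | in PSPACE | NEXP-complete |

Approximation does not help. In the last two rows, it is just as hard to tell whether the best provable bound is exponentially small or equal to 1.

### 1.1 An Overview of the Approach

**Labels as Soundness Proofs.** A labeled trace resembles a *round-by-round* soundness proof for an interactive protocol [Canetti et al. 2019]. Its labels describe states from which a cheating prover can escape only through an unlucky challenge. Programs have no prover, but we show that three fair coins can stand in for each bit of one. Every proof of a bound below 1 must treat their majority as an adversarial choice.

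**Budgets as Witnesses.** A failure automaton may spend its budget differently in each loop iteration, but the amount cannot depend on sampled values. The allocation is therefore an exponentially long string, fixed before the program runs. We build a loop in which every affordable allocation encodes a probabilistically checkable proof.

**Scope.** These are worst-case results about proofs of a given program. They do not cover methods that first rewrite it, for instance by merging many samplings into one. The PSPACE and EXP lower bounds use uniform samplings of many bits at once. The NEXP and NP lower bounds use only Bernoulli samplings.

### 1.2 Outline and Contributions

We begin with two examples (§2) and the program model (§3). The contributions follow.

- **Proofs as prunings (§4):** We characterize the best bound provable by any set of failure automata for our programs, and relate it to aHL.
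- **Single traces (§5):** Approximating that bound is PSPACE-complete without loops or branches.
- **One loop (§6):** The problem becomes NEXP-complete. It is EXP-complete if all iterations must use the same budgets, as in the implementation of Smith et al.
- **Label size (§7):** We give necessary and sufficient conditions for short proofs to exist.

Related work is in §8, conclusions are in §9, and all proofs are in Appendix A.

## 2 Overview and Illustration

We write `v ← *` for the following code. It samples three scratch bits from bern(1/2), stores their majority in `v`, and resets the scratch bits to 0. For a vector, it does this bit by bit. The result is uniformly distributed, but no proof of a bound below 1 can rule out any value of `v` (Lemma 4.4).

### 2.1 Illustrative Example: Checking a Sum

Fix a finite field $\mathbb F$ of characteristic two, a polynomial $f$ of degree at most $D$, where $D\ge1$, and a constant $v$. The variable $p$ holds a polynomial of degree at most $D$.

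```
p ← *;  a ~ unif(F)
post:  p(0) + p(1) ≠ v  or  p(a) ≠ f(a)
```

The first disjunct alone shows that this program fails with probability at most $1/|\mathbb F|$, whatever $v$ is. The provable bound, however, depends on $v$.

If $v\ne f(0)+f(1)$, every $p$ with $p(0)+p(1)=v$ differs from $f$. Ruling out the roots of $p-f$ proves the bound $D/|\mathbb F|$. If $v=f(0)+f(1)$, a proof must handle $p=f$, where every $a$ fails. The best provable bound is then 1.

### 2.2 Illustrative Example: Covering a Graph

Fix a graph $G$ and a small η.

```
(u,v) ← *;  ok ← (u,v) is not an edge
for each vertex i:
    g ~ bern(η)
    ok ← ok or (i ∈ {u,v} and not g)
post: ok
```

A proof can pay η in iteration $i$ to assume that $g$ is false. It must do so at an endpoint of every edge, and its payments cannot depend on $(u,v)$. The best bound is therefore η times the size of a minimum vertex cover, capped at 1.

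## 3 Preliminaries

### 3.1 Program Model

Variables are bit vectors. A *block* is a nonempty sequence of statements of three forms:

- $v\gets e$, where $e$ is a Boolean circuit;
- $v\sim\mathsf{bern}(c)$, where $c\in(0,1)$ is a binary fraction;
- $v\sim\mathsf{unif}(\{0,1\}^h)$, where $h\ge1$.

A *loop-free program* is a block. A *one-loop program* has the form

$$i\gets0;\ \textbf{while } i<T \textbf{ do } (B;\ i\gets i+1).$$

Here $T\ge1$ is written in binary and the block $B$ does not write $i$. The counter ranges over $\{0,\dots,T\}$ and saturates at $T$.

A program $P$ includes an initial state $s_0$, written out in full, and a circuit for its postcondition $\varphi_{\mathsf{post}}$. Its size $|P|$ is the length of this description. All transition probabilities are multiples of $2^{1-|P|}$.

Exactly one control-flow trace of $P$ is feasible. We write it as $\tau_P=st_1;\dots;st_\ell$, with loop tests represented by assume statements. A *run of length $j$* is a sequence of states $s_0,\dots,s_j$ that the first $j$ statements produce with positive probability. It is *complete* if $j=\ell$. A complete run *fails* if it ends outside $\varphi_{\mathsf{post}}$.

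Comparing the failure probability with a threshold is in PP for loop-free programs, by counting coin sequences. It is in PSPACE for one-loop programs [Bun et al. 2022, §5.2].

### 3.2 Failure Automata and aHL

The triple $\vdash_\beta\{\Phi\}\,C\,\{\Psi\}$ is *valid* if, from each state in Φ, the command $C$ ends outside Ψ with probability at most β. We call β its *index*.

**Failure Automata.** We follow Smith et al. [2019]. A failure automaton is a finite automaton over statements, with an initial node $q^{\mathsf{in}}$ and an accepting node $q^{\mathsf{ac}}$. Each node $q$ has two labels: a set of states $\lambda(q)$ and a $[0,1]$-valued function $\kappa(q)$ of the *deterministic variables*. We need only that these variables include the counter and that all runs of a given length agree on their final values.

The automaton is *well-labeled* if $\kappa(q^{\mathsf{in}})=0$, the label $\kappa(q^{\mathsf{ac}})$ is constant, and each edge $q\xrightarrow{st}q'$ satisfies

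$$\vdash_{wp(\kappa(q'),st)-\kappa(q)}\{\lambda(q)\}\ st\ \{\lambda(q')\}.$$

The operator $wp$ performs substitution for an assignment and is otherwise the identity. Indices are required to be $[0,1]$-valued, so κ never decreases along a run.

A *proof of β* is a finite set of well-labeled automata that together accept every control-flow trace of $P$. Each must have $s_0\in\lambda(q^{\mathsf{in}})$ and $\lambda(q^{\mathsf{ac}})\subseteq\varphi_{\mathsf{post}}$, and their values $\kappa(q^{\mathsf{ac}})$ must sum to at most β. We write $\mathrm{opt}(P)$ for the least provable β.

**The Union Bound Logic.** We allow arbitrary sets of states as aHL assertions. The following rules apply to our programs.

- ASSN and FRAME are the assignment and constancy rules, with index 0.
- RAND derives any valid triple for a sampling, and FALSE derives any triple with index 1.
- WEAK is the rule of consequence, and may also increase the index.
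- SEQ composes commands and AND conjoins postconditions. Both add indices.
- OR takes the disjunction of two preconditions at a common index.
- WHILE gives index $t\beta$ if the body preserves an invariant with index β and a variant limits the loop to $t$ iterations while the invariant holds.

### 3.3 Results from Complexity Theory

We use four published results.

**F1** [Lund et al. 1992; Shamir 1992; Shen 1992]. Every PSPACE language has a public-coin interactive proof with perfect completeness and soundness error 1/2. In each of $r$ rounds, the prover sends $h$ bits and receives $h$ uniform bits. A circuit then accepts or rejects the input and transcript. The parameters $r,h$ and the time to construct the circuit are polynomial in the input length.

**F2** [Babai et al. 1991; Arora et al. 1998; see Arora and Barak 2009, Ch. 11]. Every NEXP language has a polynomial-time verifier that uses polynomially many random bits and reads a constant number of proof bits nonadaptively. A member has a proof that is always accepted. For a nonmember, every proof is accepted with probability at most 1/2. For NP, logarithmically many random bits suffice.

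**F3** [Papadimitriou and Yannakakis 1986]. Succinct circuit value is EXP-complete. An instance describes an acyclic circuit with gates indexed by $\{0,1\}^m$, each either the constant 0 or a NAND gate. A small circuit gives each gate's type and predecessors. The question is the value of gate $0^m$.

**F4** [Impagliazzo et al. 2002; Williams 2013]. Suppose NEXP ⊆ P/poly. For every exponential-time verifier of exponentially long witnesses, each input that has a witness has one that is the truth table of a polynomial-size circuit.

## 4 Proofs as Prunings

A union-bound proof discards some outcomes of each sampling and pays for them. We now describe this without automata.

**Definition 4.1 (Prunings and schedules).** A *pruning* Π is a prefix-closed set of runs containing the run of length 0. It is *safe* if it contains no failing run. The *loss* of an incomplete run in Π is the probability that its next step leaves Π. Complete runs have loss 0.

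A *schedule* is a vector $b\in[0,1]^\ell$, with *total* $\sum_j b_j$. It *admits* Π if, for every $j$, each run of length $j-1$ in Π has loss at most $b_j$. It is *valid* if it admits a safe pruning. ∎

**Theorem 4.2 (Normal form).** The value $\mathrm{opt}(P)$ is the least total of a valid schedule. Moreover, take any proof of β and an accepting path for $\tau_P$ in it. The runs that stay within the state labels of this path form a safe pruning, admitted by a schedule of total at most β.

**Weaker and Stronger Proofs.** A schedule is *stationary* if it has the same value at all executions of the same program line. Let $\mathrm{stat}(P)$ be the least total of a valid stationary schedule.

In the other direction, we can let payments depend on the whole history. The *adaptive cost* of Π is the maximum, over $\rho\in\Pi$, of the summed losses of all prefixes of ρ, including ρ itself. Let $\mathrm{ad}(P)$ be the least adaptive cost of a safe pruning. The schedule $(1,0,\dots,0)$ is valid and stationary, so

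$$\mathrm{ad}(P)\le\mathrm{opt}(P)\le\mathrm{stat}(P)\le1.$$

**Lemma 4.3 (Position of aHL).** For the specification of $P$, aHL derives the index $\mathrm{stat}(P)$ and derives no index below $\mathrm{ad}(P)$.

To show that no cheap proof exists, we steer a run to failure inside an arbitrary cheap pruning.

**Lemma 4.4 (Forcing).** Let Π have adaptive cost below 1, and let $\rho\in\Pi$ be incomplete.

1. Some one-step extension of ρ is in Π.
2. Every next step whose probability exceeds the loss of ρ stays in Π.
3. If the next statements are `v ← *`, then for each value $a$, some extension of ρ in Π finishes these statements with $v=a$.

**Theorem 4.5 (Upper bounds).** Deciding $\mathrm{opt}(P)\le\beta$ is in PSPACE for loop-free programs and in NEXP for one-loop programs. Deciding $\mathrm{stat}(P)\le\beta$ is in EXP.

## 5 Labeling a Single Trace

Fix $\varepsilon\in(0,1)$ and write $\theta(P)=2^{-|P|^{1-\varepsilon}}$.

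**Theorem 5.1 (Loop-free programs).** It is PSPACE-complete to distinguish loop-free programs with $\mathrm{opt}(P)\le\theta(P)$ from those with $\mathrm{ad}(P)=\mathrm{opt}(P)=1$. Hardness holds for programs whose true failure probability is at most $\theta(P)$.

By Lemma 4.3, the same gap is PSPACE-hard for aHL, including its rule OR.

**The Construction.** Take the protocol F1 for a language $A$ on inputs of length $n$. Given $k\ge1$, set $t=k+\lceil\log_2r\rceil$ and $M=rt+1$. The block $V_{A,n,k}$ runs $M$ copies of the protocol in parallel on an $n$-bit variable $x$.

```
for j = 1..r (unrolled):
    y_j ← *                      // M prover messages
    c_j ~ unif({0,1}^(Mh))       // M challenges
mask ← *                         // k bits
post: mask ≠ 1^k, or one of the M transcripts is rejected
```

The mask makes the true failure probability at most $2^{-k}$. By Lemma 4.4, it is of no use to a union-bound proof.

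**Lemma 5.2 (Protocols as traces).**

1. There is one schedule for $V_{A,n,k}$, of total at most $2^{-k}$, that is valid from every state with $x\notin A$.
2. Suppose a program ends with $V_{A,n,k}$ and has its postcondition. If a pruning of adaptive cost below 1 contains a run entering this block with $x\in A$, then it is unsafe.

**Consequences for Synthesis.** Guessing a polynomial-size candidate and checking it with a polynomial-size propositional validity query decides only problems in $\Sigma_2^p$. Suppose such a procedure succeeds only on traces that have a labeling with bound below 1. Unless PSPACE $=\Sigma_2^p$, it must fail on some traces that have a labeling with bound $\theta(P)$.

## 6 Labeling a Loop

### 6.1 Arbitrary Budgets

**Theorem 6.1 (One loop).** It is NEXP-complete to distinguish one-loop programs with $\mathrm{opt}(P)\le\theta(P)$ from those with $\mathrm{opt}(P)=1$. Hardness holds for programs that use only Bernoulli samplings and have true failure probability at most $\theta(P)$.

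Vertex cover supplies only a constant gap. We amplify it by nesting the example of §2.2 inside itself $d$ times. The nested program still needs just one loop, and it stores just one edge per level.

**The Construction.** Let $G$ be a graph on $U=\{0,1\}^m$, given by a circuit $E$, with at least one edge. Self-loops are allowed. Write $\mathrm{vc}(G)$ for its minimum vertex cover size. Read the counter as a word $i_1\dots i_d\in U^d$, with the most significant digit first. The program $R_{G,d,\eta}$ starts with all variables zero.

```
i ← 0
while i < 2^(md):
    for a = 1..d (unrolled):
        e ← *                    // a pair of vertices
        (u_a,v_a) ← (i_a,…,i_d are all zero) ? e : (u_a,v_a)
        ok ← ok or not E(u_a,v_a)
    g ~ bern(η)
    ok ← ok or (not g and i_a ∈ {u_a,v_a} for every a)
    i ← i + 1
post: ok
```

Its best provable bound has a closed form.

**Lemma 6.2 (Nested covers).** The program $R_{G,d,\eta}$ fails with probability at most η, and

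$$\mathrm{opt}(R_{G,d,\eta})=\min\{1,\ \eta\cdot\mathrm{vc}(G)^d\}.$$

The optimal proof uses only the simplest Bernoulli axioms. At each sampling, it assumes either nothing or that the result is false. The difficulty lies in choosing the iterations at which to pay.

The construction also applies when states can be enumerated. For a program with $w$ state bits, define its *explicit size* as $N=\ell\cdot2^w\cdot|P|$. Dynamic programming computes its exact failure probability in time polynomial in $N$.

**Corollary 6.3 (Explicit state spaces).** With inputs padded to their explicit size, deciding $\mathrm{opt}(P)\le\beta$ is NP-complete. For each constant $k\ge1$, distinguishing $\mathrm{opt}(P)\le2^{-k}$ from $\mathrm{opt}(P)=1$ is NP-hard. Unless NP has quasi-polynomial-time algorithms, no algorithm running in time polynomial in $N$ distinguishes $\mathrm{opt}(P)\le2^{-(\log N)^{1-\varepsilon}}$ from $\mathrm{opt}(P)=1$.

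### 6.2 Stationary Budgets

One could try to escape Theorem 6.1 by restricting budgets to be stationary, or by letting them depend on sampled values. The next theorem covers both options and everything between them.

**Theorem 6.4 (From stationary to adaptive budgets).** It is EXP-complete to distinguish one-loop programs with $\mathrm{stat}(P)\le\theta(P)$ from those with $\mathrm{ad}(P)=1$. Hardness holds for programs whose true failure probability is at most $\theta(P)$.

In particular, it is EXP-hard to tell whether aHL derives $\theta(P)$ or nothing below 1. The construction runs one layer of the protocol of Goldwasser, Kalai, and Rothblum [2015] per iteration.

### 6.3 Tightness of the Gap

**Proposition 6.5.** Each of the conditions $\mathrm{opt}(P)\le2^{-|P|}$ and $\mathrm{stat}(P)\le2^{-|P|}$ holds exactly when no run fails. This is decidable in coNP for loop-free programs and in PSPACE for one-loop programs.

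Thus Theorems 5.1, 6.1, and 6.4 do not extend to ε = 0 unless, respectively, coNP = PSPACE, PSPACE = NEXP, or PSPACE = EXP.

## 7 The Size of Labels

A proof that is hard to find might still be short. To measure its size, we represent each λ and κ by a Boolean circuit, with κ returning a binary fraction.

**Theorem 7.1 (Short proofs).** There is a constant $\delta\in(0,1)$ with the following property. Consider either loop-free programs with $\mathcal C=\mathrm{PSPACE}$, or one-loop programs with $\mathcal C=\mathrm{NEXP}$. In each case, these statements are equivalent:

1. $\mathcal C\subseteq\mathrm{P/poly}$.
2. Every $P$ has a proof of $\mathrm{opt}(P)$ of size polynomial in $|P|$.
3. Every $P$ with $\mathrm{opt}(P)\le2^{-|P|^\delta}$ has a proof of 1/2 of size polynomial in $|P|$.

The lower bound comes from one explicit family. Let χ be the characteristic function of a PSPACE-complete language, and let

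$$A=\{(x_1,\dots,x_m,c) : x_j,c\in\{0,1\}^m \text{ and } c_j=\chi(x_j)\text{ for all }j\}.$$

The program $L_m$ is

$$x_1,\dots,x_m\gets *;\quad c\sim\mathsf{unif}(\{0,1\}^m);\quad V_{A,\,m^2+m,\,m},$$

where the last block reads $(x_1,\dots,x_m,c)$. In any proof of 1/2, the label after sampling $c$ must reject the correct vector of answers and accept at least half of all vectors. We turn such a label into a circuit for χ.

The mask shows at once that $L_m$ fails with probability at most $2^{-m}$, and failure automata can prove $2^{1-m}$. Yet unless PSPACE ⊆ P/poly, they need superpolynomial size to prove even 1/2.

## 8 Related Work

**Union-Bound Verification.** The closest works are those of Barthe et al. [2016] and Smith et al. [2019]. The latter show incompleteness with a two-coin example. They also prove that their algorithm recovers a fragment of aHL when given a labeling oracle. Theorem 5.1 shows that finding such labels, whenever they exist, is PSPACE-hard. Later systems gain precision through exponential templates [Wang et al. 2021], a complete rule for control-flow randomness [Li et al. 2022], or error credits [Aguirre et al. 2024]. We know of no earlier complexity classification or label-size lower bound for union-bound proofs.

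**Complexity of Probabilistic Verification.** Gaboardi et al. [2020] and Bun et al. [2022] classify the verification of differential privacy for Boolean programs. Their questions concern the output distribution, whereas ours concern the existence of a proof. Kaski et al. [2026] show that optimally bounding the probability of a union, given probabilities of intersections, is NP-hard. There the events are part of the input. Here the proof chooses them.

**Interactive Proofs.** Round-by-round soundness is due to Canetti et al. [2019]; see also Holmgren [2019]. The Markov-inequality argument in Lemma 5.2(1) is the conversion from ordinary to round-by-round soundness from that line of work. The loop in Theorem 6.4 uses sumcheck [Lund et al. 1992] and the layer reduction of Goldwasser et al. [2015]. We add the correspondence with program labels, and the forcing argument that turns perfect completeness into unprovability. The extraction in Theorem 7.1 combines the hybrid argument [Yao 1982] with the minimax argument for majority circuits [Goldmann et al. 1992].

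**Cuts and Gap Amplification.** Choosing where to pay resembles minimum label cut, for which hardness factors of the form $2^{(\log N)^{1-\varepsilon}}$ are known [Coudert et al. 2007; Zhang et al. 2011]. It also resembles snapshot cuts in temporal graphs [Ibiapina and Silva 2023]. In our problem, each payment affects a single step of a fixed sequence. The nesting in Lemma 6.2 is a self-improvement argument in the style of Karger et al. [1997], arranged to respect that order. Its input graph comes from Feige et al. [1996].

## 9 Conclusions and Future Directions

The union bound simplifies each verification condition, but it introduces a choice of what to discard and when to pay. For Boolean programs, making that choice even approximately is PSPACE-complete on a single trace and NEXP-complete with one loop. Unless the relevant classes collapse, this exceeds the cost of exact probabilistic reasoning.

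Two questions remain. For explicit state spaces, we do not know the best approximation ratio achievable in polynomial time. Our hard programs are also far from the differential privacy algorithms on which the method works well, and it would be useful to find a structural property of those algorithms that makes optimal labeling tractable.

## A Omitted Proofs

### A.1 Proof of Theorem 4.2

Losses are multiples of $2^{-|P|}$. Rounding a schedule down to such multiples therefore preserves validity and stationarity, so the least totals exist.

*From proofs to schedules.* Let $q_0,\dots,q_\ell$ be an accepting path for $\tau_P$ in a proof of β. The function $\kappa(q_j)$ has the same value $\kappa_j$ at the end of every run of length $j$.

At the end of a run of length $j-1$, the index of the $j$th edge evaluates to $b_j=\kappa_j-\kappa_{j-1}\ge0$. For assignments, this is the definition of $wp$. Assume statements leave the state unchanged, and a sampled variable is not deterministic.

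Let Π consist of the runs whose $j$th state lies in $\lambda(q_j)$ for every $j$ up to their length. The edge conditions say that $b$ admits Π. The inclusion $\lambda(q_\ell)\subseteq\varphi_{\mathsf{post}}$ makes Π safe. The total is $\kappa_\ell\le\beta$.

*From schedules to proofs.* We label the control-flow automaton. To prove the bound 1, label its entry $(\{s_0\},0)$ and all other nodes $(\emptyset,1)$.

Now let $b$ admit a safe Π and have total below 1. Deterministic steps have loss 0 or 1, so here they have loss 0, and we may set their budgets to 0. Call the resulting total β. Let $I_j$ be the set of final states of the runs of length $j$ in Π. Then $\vdash_{b_j}\{I_{j-1}\}\,st_j\,\{I_j\}$ is valid and $I_\ell\subseteq\varphi_{\mathsf{post}}$. For a loop-free program, label node $j$ with $I_j$ and $b_1+\dots+b_j$.

For a one-loop program, label the entry $(\{s_0\},0)$ and the exit $(I_\ell,\beta)$. Every other node $q$, together with a counter value $i<T$, determines a position $j(q,i)$ on $\tau_P$. Set

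$$\lambda(q)=\bigcup_{i<T}I_{j(q,i)},\qquad \kappa(q)(i)=b_1+\dots+b_{j(q,i)},\qquad\kappa(q)(T)=\beta.$$

At the loop head, also add $I_{\ell-1}$ to λ. Every edge index lies in $[0,1]$ for every counter value. For a state in $\lambda(q)$, the counter identifies its position. An outgoing edge is either a blocked assume statement, which has no outcomes, or the next statement of $\tau_P$, whose index is its budget. So the automaton is well-labeled. ∎

### A.2 Proof of Lemma 4.3

If $\mathrm{stat}(P)=1$, use FALSE. Otherwise, take the state labels from A.1 for an optimal stationary schedule. Each statement satisfies its triple with a constant index, so RAND, ASSN, WEAK, and SEQ derive the block. For a loop, apply WHILE with the label of the loop head as invariant and $T-i$ as variant.

For the lower bound, we show the following by induction on derivations, for each valuation of the logical variables. If aHL derives $\vdash_\beta\{\Phi\}\,C\,\{\Psi\}$ and $s\in\Phi$, then the runs of $C$ from $s$ have a pruning that is safe for Ψ and has adaptive cost at most β.

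- For ASSN and FRAME, keep all runs.
- For RAND, keep the outcomes in Ψ.
- For FALSE, keep only the run of length 0.
- For WEAK and OR, use the pruning of a premise whose precondition contains $s$.
- For SEQ, continue each complete run of the first pruning with the second pruning from its final state. The costs add.
- For WHILE, continue in the same way after each iteration. Retained runs satisfy the invariant at the loop head, so they begin at most $t$ iterations.
- For AND, intersect the two prunings. A run in the intersection belongs to both, and its loss is at most the sum of its two losses. ∎

### A.3 Proof of Lemma 4.4

Every loss is below 1, which gives (1). Part (2) follows from the definition of loss.

For (3), it suffices to treat one bit. At each of its three coins, choose the desired value if the current loss is below 1/2, using (2). Otherwise choose any retained outcome, using (1). The losses encountered sum to less than 1, so the second case occurs at most once. The majority is therefore the desired value. The assignments that follow stay in Π by (1). ∎

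### A.4 Proof of Theorem 4.5

Given $b$, put $W_\ell=\varphi_{\mathsf{post}}$ and

$$W_{j-1}=\{s:\ st_j\text{ leads from }s\text{ to a state outside }W_j\text{ with probability at most }b_j\}.$$

Then $b$ is valid if and only if $s_0\in W_0$. If $s_0\in W_0$, the runs that stay in these sets form a safe pruning admitted by $b$. Conversely, if $b$ admits a safe Π, backward induction shows that each run of length $j$ in Π ends in $W_j$.

By A.1, we need only consider entries that are multiples of $2^{-|P|}$. For a loop-free program, enumerate the schedules and evaluate membership in $W_0$ recursively. The depth is at most $|P|$, and each level stores a state, an outcome, and a partial sum.

For a one-loop program, guess the exponentially long schedule and compute all $W_j$ in exponential time. There are only exponentially many stationary schedules, so these can be enumerated instead. ∎

### A.5 Proof of Lemma 5.2

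*(1)* Fix $x\notin A$. The *value* of a partial transcript of one copy is the highest acceptance probability that any prover can achieve from it. Let $Z_j$ be the product of the $M$ values after $j$ rounds. Soundness gives $Z_0\le2^{-M}$.

Fix any history and any message $y_j$. In each copy, the average value after the next challenge is at most the value before the round. The challenges are independent, so $\mathbb E[Z_j]\le Z_{j-1}$.

Discard the outcomes $c_j$ with $Z_j>2^tZ_{j-1}$, and discard nothing else. By Markov's inequality the loss is at most $2^{-t}$. (If $Z_{j-1}=0$, the loss is 0.) So the schedule that assigns $2^{-t}$ to each challenge admits this pruning. It does not depend on $x$, and its total is $r2^{-t}\le2^{-k}$.

A retained complete run has $Z_r\le2^{rt-M}=1/2$. Complete transcripts have value 0 or 1, so some copy rejects. The pruning is safe.

*(2)* Use Lemma 4.4(3) to make each $y_j$ the honest prover's messages, and Lemma 4.4(1) to choose each $c_j$. By perfect completeness, all copies accept. Finally, force the mask to $1^k$. The resulting run is retained and fails. ∎

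### A.6 Proof of Theorem 5.1

Membership follows from Theorem 4.5. For hardness, let $A$ be the complement of a PSPACE-complete language. Map a string $x$ to $P=V_{A,|x|,k}$, with $x$ in the initial state. By Lemma 5.2 and Theorem 4.2, $\mathrm{opt}(P)\le2^{-k}$ if $x\notin A$, and $\mathrm{ad}(P)=1$ if $x\in A$. The true failure probability is at most $2^{-k}$ in both cases.

It remains to choose $k$. The number of copies is linear in $k$, so

$$|P|\le k\,(\log(k+2))^{O(1)}\,(|x|+2)^{O(1)}.\tag{1}$$

Take $k=(|x|+2)^c$ for a sufficiently large constant $c$. Then $|P|\le k^{1+\varepsilon}$, so $|P|^{1-\varepsilon}\le k$ and $2^{-k}\le\theta(P)$. ∎

### A.7 Proof of Lemma 6.2

A complete run chooses a pair $e(w)$ for each word $w$ over $U$ of length less than $d$. With $a=|w|+1$, this pair is stored in $(u_a,v_a)$ at iteration $w0\cdots0$. It stays there throughout the iterations with prefix $w$. If all chosen pairs are edges, call

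$$S(e)=\{i\in U^d:\ i_a\text{ is an endpoint of }e(i_1\dots i_{a-1})\text{ for every }a\}$$

a *route of depth $d$*. A run fails exactly when all chosen pairs are edges and $g$ is true at every iteration in $S(e)$. Routes are nonempty, and the coins $g$ are independent of $e$. So the failure probability is at most η.

*Claim.* The smallest set $H\subseteq U^d$ meeting every route has size $\mathrm{vc}(G)^d$.

If $C$ is a vertex cover, then $C^d$ meets every route, since at each level we can follow an endpoint in $C$.

For the lower bound, use induction on $d$. At depth 0, the only route consists of the empty word. For $d>0$, put $H_u=\{w:uw\in H\}$, and let $C$ be the set of $u$ for which $H_u$ meets every route of depth $d-1$. Suppose an edge $(u,v)$ has no endpoint in $C$. Put this edge at the root, and below its endpoints put routes avoiding $H_u$ and $H_v$. The result is a route avoiding $H$, a contradiction. Thus $C$ is a vertex cover, and

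$$|H|\ge\sum_{u\in C}|H_u|\ge\mathrm{vc}(G)\cdot\mathrm{vc}(G)^{d-1}.$$

*Upper bound on opt.* Let $H$ be a smallest set meeting every route. Discard the outcome $g=\mathit{true}$ at the iterations in $H$. This pruning is safe and is admitted by a schedule of total $\eta|H|$.

*Lower bound on opt.* Let a schedule of total below 1 admit a safe pruning Π. Let $H$ be the set of iterations where the budget for $g$ is at least η. Suppose some route $S(e)$ avoids $H$. By Lemma 4.4(3), we can force the choices $e$ within Π. At each iteration in $S(e)$ the loss at $g$ is below η, so Lemma 4.4(2) lets us choose $g=\mathit{true}$. Elsewhere we take any retained step. This produces a failing run in Π, a contradiction. Hence $H$ meets every route, and the total is at least $\eta\cdot\mathrm{vc}(G)^d$. ∎

### A.8 Proofs of Theorem 6.1 and Corollary 6.3

Membership in NEXP follows from Theorem 4.5. For hardness, take $A\in\mathrm{NEXP}$ and its verifier from F2, with $r$ random bits and $q\ge1$ queries on input $x$.

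The vertices of $G$ are the *views* $(\omega,\alpha)\in\{0,1\}^{r+q}$, each consisting of a random string and answers to its queries. Join two views, possibly equal, if they assign different values to the same proof position. Also put a self-loop on each rejecting view. Adjacency has a polynomial-size circuit. Distinct views with the same ω are adjacent, so $G$ has an edge.

Put $K=2^{r+q}-2^r$. If $x\in A$, the $2^r$ views of a correct proof span no edge, so $\mathrm{vc}(G)\le K$.

In general, the views outside a vertex cover are accepting, have distinct random strings, and agree with a single proof. If $x\notin A$, there are at most $2^{r-1}$ of them. Hence

$$\mathrm{vc}(G)\ge K+2^{r-1}\ge(1+2^{-q-1})K.$$

Set $d=2^{q+1}(k+1)$, so that $(1+2^{-q-1})^d\ge2^{k+1}$. Let η be the power of two with $2^{-k-1}<\eta K^d\le2^{-k}$, and let $P=R_{G,d,\eta}$. By Lemma 6.2, $\mathrm{opt}(P)\le2^{-k}$ if $x\in A$, and $\mathrm{opt}(P)=1$ otherwise. The true failure probability is at most $\eta\le2^{-k}$.

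With $m=r+q$, the constant η has $O(md)$ bits. The $d$ tests for a zero suffix take $O(md)$ gates in total if each is stored in a variable and computed from the next. Thus (1) holds, and we choose $k$ as in A.6. This proves the theorem.

For the corollary, a schedule can be guessed and checked as in A.4 in time polynomial in $N$. For hardness, use the NP case of F2. Then $m=O(\log|x|)$, the program has $O(md)$ state bits, and $\log N=O(k\log|x|)$. For constant $k$, the reduction takes polynomial time. For $k=\lceil\log|x|\rceil^c$ with $c>1/\varepsilon$, it takes quasi-polynomial time, and $k\ge(\log N)^{1-\varepsilon}$ for all long $x$. ∎

### A.9 Proof of Theorem 6.4

Membership follows from Theorem 4.5. For hardness, take an instance $x$ of F3.

**Arithmetization.** Define $f_t:\{0,1\}^m\to\mathbb F_2$ as follows. Let $f_0=0$. Let $f_{t+1}(g)=0$ if $g$ is a constant gate, and $f_{t+1}(g)=1+f_t(y)f_t(z)$ if $g$ is the NAND of $y$ and $z$. By induction on depth, $f_T$ gives every gate's value for $T=2^m$.

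Introduce a variable for each wire of the small circuit. This gives a polynomial-size 3-CNF formula $\psi(g,y,z,w)$ in $n$ variables with the following property. For a NAND gate $g$, it has exactly one solution, in which $y,z$ are the predecessors. For a constant gate, it has none. Let $\hat\psi$ be the product of its clause polynomials over $\mathbb F_2$.

Let $\mathbb F$ be a field of characteristic two, and let $F_t$ be the multilinear extension of $f_t$ to $\mathbb F^m$. Put $\mathrm{eq}(u,g)=\prod_j(1+u_j+g_j)$ and

$$Q_{t,u}(g,y,z,w)=\mathrm{eq}(u,g)\,\hat\psi(g,y,z,w)\,\bigl(1+F_t(y)F_t(z)\bigr).$$

Then

$$F_{t+1}(u)=\sum_{a\in\{0,1\}^n}Q_{t,u}(a),\tag{2}$$

because both sides are multilinear in $u$ and agree on Boolean $u$. Choose $D\ge m$, polynomial in $|x|$, to bound the degree of $Q_{t,u}$ in each variable.

Take $\mathbb F=\mathbb F_2[X]/(X^{2\cdot3^e}+X^{3^e}+1)$, with the least $e$ for which $|\mathbb F|\ge2^kT(n+1)D$. This modulus is irreducible [van Lint 1999], and multiplication has efficiently constructible circuits of quasi-linear size [Schönhage 1977].

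**The Program.** Initially $u=0^m$, $v=1$, and `ok` is false. The variable $p$ holds a univariate polynomial of degree at most $D$.

```
i ← 0
while i < T:
    for j = 1..n (unrolled):
        p ← *;  ok ← ok or p(0) + p(1) ≠ v
        a_j ~ unif(F);  v ← p(a_j)
    // write a = (a_1,…,a_n) as (g,y,z,w)
    p ← *;  ok ← ok or v ≠ eq(u,g)·ψ̂(a)·(1 + p(0)p(1))
    c ~ unif(F);  u ← y + c(z − y);  v ← p(c)
    mask ← *                     // k bits
    i ← i + 1
post: ok or v ≠ 0 or mask ≠ 1^k
```

The last mask bounds the true failure probability by $2^{-k}$. The size satisfies (1).

We associate claims with points of the execution. In iteration $i$, let $t=T-i-1$. The claim at the loop head is $v=F_{T-i}(u)$. After $j$ inner rounds, it is

$$v=\sum_{a'\in\{0,1\}^{n-j}}Q_{t,u}(a_1,\dots,a_j,a').$$

By (2), the claim for $j=0$ is the claim at the head.

Each choice of $p$ has a *correct polynomial* $p^*$ of degree at most $D$. In inner round $j$, it is $\sum_{a'}Q_{t,u}(a_1,\dots,a_{j-1},X,a')$. For the last choice, it is $F_t(y+X(z-y))$. In both cases, two facts hold:

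- The polynomial $p^*$ passes the test, meaning that it does not set `ok`, exactly when the current claim is true.
- The next claim is true exactly when $p$ and $p^*$ agree at the sampled point.

**If gate $0^m$ has value 0,** the first claim is false. We maintain that `ok` holds or the current claim is false. If `ok` is still false after a test, then $p\ne p^*$. Discard the at most $D$ sample points at which they agree. At the end, either `ok` holds or $v\ne F_0(u)=0$, so the pruning is safe. It is admitted by the stationary schedule assigning $D/|\mathbb F|$ to each field sampling. Hence $\mathrm{stat}(P)\le T(n+1)D/|\mathbb F|\le2^{-k}$.

**If gate $0^m$ has value 1,** the first claim is true. In any pruning of adaptive cost below 1, use Lemma 4.4 to force $p=p^*$ and $\mathit{mask}=1^k$ every time, with any retained sample points. All claims stay true and `ok` stays false. The run ends with $v=0$ and fails. Hence $\mathrm{ad}(P)=1$.

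Choosing $k$ as in A.6 completes the proof. ∎

### A.10 Proof of Proposition 6.5

Every positive loss exceeds $2^{-|P|}$. A schedule of total at most $2^{-|P|}$ therefore admits only the pruning that keeps all runs, and this pruning is safe exactly when no run fails. In that case the zero schedule is valid and stationary.

A failing run can be guessed in polynomial time without loops, and step by step in polynomial space with one loop. ∎

### A.11 Proof of Theorem 7.1

In $L_m$, discard the one correct value of $c$ and then apply Lemma 5.2(1). This gives $\mathrm{opt}(L_m)\le2^{1-m}$. The same holds for the one-loop program with body $L_m$ and $T=1$. Both programs have size polynomial in $m$. Fix $\delta\in(0,1)$ so that both satisfy $|P|^\delta\le m-1$ for all large $m$.

**(2) ⇒ (3).** This is immediate, since $2^{-|P|^\delta}\le1/2$.

**(1) ⇒ (2), loop-free.** By A.4, the language of tuples $(P,b,j,s)$ with $s\in W_j$ is in PSPACE, so it has polynomial-size circuits. Take an optimal schedule $b$ whose entries are multiples of $2^{-|P|}$. Label node $j$ with a circuit for $W_j$ and the constant $b_1+\dots+b_j$.

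**(1) ⇒ (2), one loop.** By A.1, some optimal proof labels the control-flow automaton, with each κ depending only on the counter and taking values that are multiples of $2^{-|P|}$. The truth tables of these labels form an exponentially long witness that $(P,\mathrm{opt}(P))$ is provable. This witness can be checked in exponential time. By F4, some witness has a polynomial-size circuit. Restricting that circuit gives circuits for all the labels.

**(3) ⇒ (1), loop-free.** Take a polynomial-size proof of 1/2 for $L_m$. Let Π be the safe pruning that Theorem 4.2 obtains from an accepting path. Write $\vec x=(x_1,\dots,x_m)$ and $\chi(\vec x)=(\chi(x_1),\dots,\chi(x_m))$.

Just after $c$ is sampled, all variables other than $\vec x$ and $c$ have fixed values. Substituting them into the state label at that point gives a polynomial-size circuit $J(\vec x,c)$.

By Lemma 4.4, every $\vec x$ is reached within Π. The loss when sampling $c$ is at most 1/2, and by Lemma 5.2(2) the correct value cannot be retained. So for every $\vec x$,

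$$\Pr_c[J(\vec x,c)=1]\ge\tfrac12,\qquad J(\vec x,\chi(\vec x))=0.$$

Let μ be any distribution on $\{0,1\}^m$, and draw the $x_j$ independently from μ. Let $p_j$ be the probability that $J$ accepts when the first $j$ bits of $c$ are correct and the rest are uniform. Then $p_0\ge1/2$ and $p_m=0$, so $p_{j-1}-p_j\ge1/(2m)$ for some $j$.

Define $p_j'$ in the same way as $p_j$, but with bit $j$ incorrect. Since $p_{j-1}=(p_j+p'_j)/2$, we have $p'_j-p_j\ge1/m$.

To predict $\chi(y)$, set $x_j=y$ and draw the other inputs from μ. Make the first $j-1$ bits of $c$ correct and the rest uniform. Output $c_j\oplus J(\vec x,c)$. For $y\sim\mu$, this is correct with probability

$$\tfrac12(1-p_j)+\tfrac12p'_j\ \ge\ \tfrac12+\tfrac1{2m}.$$

The other inputs and $c$ are independent of $y$, so we can fix them to values that preserve this probability. The result is a circuit whose size has a polynomial bound independent of μ.

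By the minimax theorem, some distribution over circuits of this size is correct on every fixed $y$ with probability at least $1/2+1/(2m)$. By Hoeffding's inequality, the majority of $2m^3+1$ independent draws errs on a given $y$ with probability below $2^{-m}$. Some such majority is therefore correct on all $y$. Hence PSPACE ⊆ P/poly.

**(3) ⇒ (1), one loop.** The preceding argument applies to $L_m$ inside a loop with $T=1$, because the added steps are deterministic and stay in Π by Lemma 4.4(1). So PSPACE ⊆ P/poly.

Now let $A\in\mathrm{NEXP}$, and apply the reduction of Theorem 6.1 with $\varepsilon=1-\delta$. If $x\in A$, the resulting program has a polynomial-size proof of 1/2 by (3). If $x\notin A$, it has no proof of 1/2.

All polynomial-size candidates can be enumerated and checked in polynomial space. Trace coverage is inclusion of finite automata. Whether a variable is deterministic is a reachability question about two runs. The conditions on labels are checked by enumerating states and outcomes. Hence NEXP ⊆ PSPACE ⊆ P/poly. ∎
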